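\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem*{thmr}{Theorem}
\newtheorem*{prpr}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\mfdr}{\mathrm{mFDR}}

\title{Contextual Online False Discovery Rate Control\\ by a One-Step Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online multiple testing, hypotheses are tested one after another and every decision is final. Generalized alpha-investing rules pay for these tests from a budget that is refilled by discoveries. \citet{CK19} showed that monotone rules of this kind control the false discovery rate (FDR) even when they use contextual features. Their proof, like its predecessors, compares the procedure with a second run in which one p-value is replaced by zero.

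We give a shorter proof that has no second run and uses no auxiliary lemma. We show that the unspent error budget has non-negative mean against every non-negative, non-increasing weight on the decisions. This follows by induction on the number of tests, from a single inequality about the last test, and one choice of weight gives FDR control. We also show by example that the two independence assumptions of the theorem must be read jointly, which is how the original proof uses them.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
The false discovery rate of \citet{BH95} is the usual measure of error when many hypotheses are tested. In the online version of the problem, the p-values are revealed in sequence, and each hypothesis is settled before the next p-value is seen. \citet{FS08} introduced alpha-investing for this problem, and \citet{AR14} enlarged it to the class of \emph{generalized alpha-investing} (GAI) rules. Both papers bound a ratio of expectations, the mFDR. \citet{JM18} proved that \emph{monotone} GAI rules bound the FDR itself under independence, and \citet{RYWJ17} showed that the rewards can be increased at no cost. \citet{CK19} then allowed the rule to depend on a feature vector attached to each hypothesis. Their main result (Theorem~1 in their paper) is that every monotone \emph{contextual} GAI rule controls the FDR at every fixed time.

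The mFDR bound is easy because it can be checked one test at a time. The FDR bound has needed more work, since the error made at time $t$ is divided by the final number of discoveries, which depends on everything that happens after $t$. In this paper we show that the FDR bound can also be checked one test at a time. We make two contributions.

\begin{enumerate}
\item[\textbf{(1)}] \textbf{A One-Step Proof.} We replace the reciprocal of the number of discoveries by an arbitrary non-negative, non-increasing function of the decisions. Averaging such a function over the last p-value gives another function of the same kind, so the statement for $t$ tests reduces to the statement for $t-1$ tests. This proves the theorem of \citet{CK19} for their whole class of rules and with the same constant. The complete argument is about half a page long and relies on no outside result.

\item[\textbf{(2)}] \textbf{The Independence Assumption.} The original theorem assumes that the p-values are independent and that the null p-values are independent of the features. Its proof uses these assumptions jointly: a null p-value is independent of the other p-values and the features \emph{taken together}. We prove the theorem under an assumption implied by this one. An example with four tests shows that the conclusion can fail if the two assumptions hold only separately.
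\end{enumerate}

\subsection{Related Work on Proof Techniques}
The closest earlier proofs are those of \citet{JM18}, \citet{RYWJ17} and \citet{CK19}. Each rests on a leave-one-out lemma (Lemma~C.1, Lemma~1 and Lemma~1, respectively). \citet{F22} treats LORD and SAFFRON rules under a form of positive dependence, using a correlation inequality between a null decision and the final number of discoveries. \citet{KGX26} use a similar condition for e-values, and derive it from independence and monotone updates. All of these arguments analyze the effect of one test on the rest of the run. Analyses of LOND-type rules avoid this by replacing the final number of discoveries with the number made so far; see, e.g., \citet{XR24}. They need a stricter budget, which general monotone GAI rules do not obey.

Our proof borrows two ideas. The first is the budget process, which is the submartingale of \citet{FS08} and \citet{AR14}, adjusted for the rewards of \citet{RYWJ17}. The second is that integrating out one coordinate preserves monotonicity. This is familiar from the inductive proof of Harris's inequality \citep{H60,EPW67} and from stochastically monotone Markov chains \citep{D68}. What we add is the induction hypothesis that combines the two. We are not aware of an earlier proof of online FDR control along these lines.

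\subsection{Notation and Organization}
We write $a\vee b=\max\{a,b\}$, and $\ind\{\cdot\}$ for an indicator. Binary vectors are ordered coordinatewise. A \emph{decreasing weight} on $\{0,1\}^t$ is a function $h:\{0,1\}^t\to[0,\infty)$ such that $h(\br)\ge h(\br')$ whenever $\br\le\br'$. For $t=0$ this is a non-negative constant.

\paragraph{Organization.} Section~\ref{sec:setup} recalls the testing model and the rules. Section~\ref{sec:main} states the theorem, describes the induction and compares it with earlier proofs. Section~\ref{sec:indep} discusses the independence assumption. The proofs are in Appendices~\ref{app:main} and~\ref{app:indep}, and the first of these does not depend on the second.

\section{Online False Discovery Rate Control: The Setting}\label{sec:setup}
We use the model of \citet{CK19}. Hypothesis $t\in\mathbb{N}$ comes with a p-value $P_t\in(0,1)$ and a feature vector $X_t\in\mathbb{R}^d$. The set $\cH^0$ of true nulls is fixed and unknown.\footnote{If $\cH^0$ is random, read the assumptions conditionally on $\cH^0$ and average the conclusions.} Null p-values are \emph{super-uniform}, meaning that $\Pr[P_t\le u]\le u$ for all $u\ge0$. A testing rule chooses a level $\alpha_t$ and makes the decision $R_t=\ind\{P_t\le\alpha_t\}$. Put $\bR^t=(R_1,\dots,R_t)$ and $\bX^t=(X_1,\dots,X_t)$. The numbers of discoveries and of false discoveries are
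\[
R(T)=\sum_{t\le T}R_t,\qquad V(T)=\sum_{t\le T,\ t\in\cH^0}R_t,
\]
and the error measures are
\[
\fdp(T)=\frac{V(T)}{R(T)\vee1},\qquad
\fdr(T)=\E[\fdp(T)],\qquad
\mfdr(T)=\frac{\E[V(T)]}{\E[R(T)]+1}.
\]

\paragraph{Contextual Generalized Alpha-Investing Rules.} Fix a target $\alpha\in(0,1)$ and an initial wealth $w_0\in(0,\alpha)$, and let $b_t=\alpha-w_0\ind\{R(t-1)=0\}$. A contextual GAI rule consists of levels $\alpha_t$, penalties $\phi_t$ and rewards $\psi_t$. These are non-negative measurable functions of $(\bR^{t-1},\bX^t)$, subject to the conditions below.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
Contextual GAI \citep{CK19}:
\begin{align}
&\textbf{Wealth:} && W(0)=w_0,\qquad W(t)=W(t-1)-\phi_t+R_t\psi_t, \label{eq:wealth}\\
&\textbf{Penalty bound:} && \phi_t\le W(t-1), \label{eq:penalty}\\
&\textbf{Reward bound:} && \psi_t\le\min\Big\{\phi_t+b_t,\ \frac{\phi_t}{\alpha_t}+b_t-1\Big\}. \label{eq:reward}
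\end{align}
}}
\medskip

\noindent The second term of the minimum is omitted when $\alpha_t=0$. By \eqref{eq:wealth} and \eqref{eq:penalty}, we always have $W(t)\ge0$. The rule is \emph{monotone} if, for every $t$ and every feature sequence $\bx$,
\begin{equation}\label{eq:mono}
\br\le\br'\ \text{ in }\{0,1\}^{t-1}
\quad\Longrightarrow\quad
\alpha_t(\br,\bx)\le\alpha_t(\br',\bx).
\end{equation}
The penalties, the rewards and the wealth need not be monotone.

\section{Contextual Online FDR Control by Induction}\label{sec:main}
Let $Z=\big((X_t)_{t\in\mathbb{N}},(P_t)_{t\notin\cH^0}\big)$ collect the features and the non-null p-values. Our assumption is the following.
\begin{equation}\label{eq:indep}
\textbf{Independence: }\text{given $Z$, the null p-values are independent and super-uniform.}
\end{equation}
The distribution of $Z$ is arbitrary. Section~\ref{sec:indep} checks that \eqref{eq:indep} follows from the assumption used by \citet{CK19}.

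Define the \emph{surplus} at time $t$ as
\begin{equation}\label{eq:surplus}
A_t=\alpha R(t)+w_0\ind\{R(t)=0\}-V(t)-W(t).
\end{equation}
This is the error budget earned so far, less the errors made and the wealth still available for testing. For mFDR control it suffices that $\E[A_T]\ge0$, and for FDR control it suffices that $\E[A_T/(R(T)\vee1)]\ge0$. We prove that
\begin{equation}\label{eq:claim}
\E[A_t\,h(\bR^t)]\ge0\qquad\text{for every decreasing weight $h$ on $\{0,1\}^t$.}
\end{equation}
Allowing every $h$ is what makes an induction on $t$ possible. The last test does not lower the surplus on average. It can lower the surplus only by a rejection, and $h$ gives that outcome the smaller weight. Its contribution to \eqref{eq:claim} is therefore non-negative. What remains is $A_{t-1}$ times the average of $h$ over the last p-value, and for a monotone rule this average is again a decreasing weight. Appendix~\ref{app:main} gives the proof in full.

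\begin{thm}[FDR Control]\label{thm:fdr}
Under \eqref{eq:indep}, every monotone contextual GAI rule satisfies
\[
\sup_{T\in\mathbb{N}}\ \fdr(T)\le\alpha.
\]
\end{thm}

\paragraph{Comparison with Earlier Proofs.} The shortest earlier route to Theorem~\ref{thm:fdr} that we know is to fix the features and then follow \citet{RYWJ17}. For each null index $t\le T$, that argument
\begin{enumerate}
\item[\textit{a)}] constructs a second run up to time $T$, with $P_t$ replaced by zero;
\item[\textit{b)}] shows that the two runs agree when $R_t=1$, so that their denominators can be exchanged;
\item[\textit{c)}] integrates out $P_t$, using its independence from the second run;
\item[\textit{d)}] shows by induction over the later tests that the second run rejects whatever the first does, so that the denominators can be exchanged back.
\end{enumerate}
The resulting lemma is then inserted into the wealth accounting, term by term under the random denominator. A correlation inequality can take the place of \textit{a)}--\textit{c)}, as in \citet{F22}. One must then supply that inequality, and still compare whole runs as in \textit{d)} to see that $R(T)$ is monotone in the p-values.

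Our proof keeps only the wealth accounting. Its induction takes the place of the sum over $t$ that the mFDR bound already requires. Steps \textit{a)}--\textit{d)} are replaced by the observation that $\br\mapsto(\br,\ind\{p\le\alpha_t(\br,\bx)\})$ preserves order, which is immediate from \eqref{eq:mono}. The step at time $t$ involves no later decision.

\paragraph{The Constant Weight.} Averaging leaves the weight $h\equiv1$ unchanged, so this case needs neither monotonicity nor independence. The proof then reduces to the argument of \citet{FS08}, and it gives the second theorem of \citet{CK19}.

\begin{thm}[mFDR Control]\label{thm:mfdr}
If a contextual GAI rule has $\Pr[P_t\le\alpha_t\mid\bR^{t-1},\bX^t]\le\alpha_t$ for all $t\in\cH^0$, then $\sup_{T\in\mathbb{N}}\mfdr(T)\le\alpha$.
\end{thm}

\section{The Independence Assumption}\label{sec:indep}
\citet{CK19} assume that the p-values are independent, and that each null p-value is independent of the feature sequence. The proof of their Lemma~1 takes a null $P_t$ to be independent of $(\bR^{t-1},\bX^t)$ and of the decisions in the second run. These are functions of the other p-values and the features together, so the assumption is used in the form
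\begin{equation}\label{eq:joint}
P_t\ \text{ is independent of }\ \big((P_s)_{s\ne t},(X_s)_{s\in\mathbb{N}}\big)
\qquad\text{for every }t\in\cH^0.
\end{equation}
This implies \eqref{eq:indep}. Indeed, for distinct nulls $t_1,\dots,t_k$, Borel sets $B_1,\dots,B_k$ and an event $E\in\sigma(Z)$, applying \eqref{eq:joint} $k$ times gives
\[
\Pr[P_{t_1}\in B_1,\dots,P_{t_k}\in B_k,\ E]=\Pr[E]\prod_{i=1}^k\Pr[P_{t_i}\in B_i].
\]
Thus, given $Z$, the null p-values are independent and keep their super-uniform laws. Theorem~\ref{thm:fdr} therefore contains the original theorem.

One might hope to require the two independence statements only separately. The next proposition shows that the conclusion is then false. \citet[Supplement~S4]{IH17} give an example in a similar spirit for offline weighted testing.

\begin{prp}[Separate Independence Is Not Enough]\label{prp:example}
There are mutually independent p-values, a feature sequence independent of the vector of null p-values, and a monotone contextual GAI rule with $\alpha=0.1$, such that the null p-values are uniform and $\fdr(4)>0.104$.
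\end{prp}

\section{Conclusion}
We reproved FDR control for monotone contextual GAI rules by induction on the number of tests. The reward bound makes the contribution of the last test non-negative, and monotonicity keeps the weight decreasing when that test is averaged out. The FDR and mFDR guarantees are thus two cases of one calculation, with the weights $1/(R(T)\vee1)$ and $1$.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{thmr}[Theorem~\ref{thm:fdr} Restated]
Under \eqref{eq:indep}, every monotone contextual GAI rule satisfies $\sup_{T\in\mathbb{N}}\fdr(T)\le\alpha$.
\end{thmr}

\begin{proof}
It suffices to prove the bound conditionally on $Z$, so we treat the features and the non-null p-values as constants. Then $\alpha_t,\phi_t,\psi_t,b_t$ and $A_{t-1}$ are functions of $\bR^{t-1}$. All the p-values are now independent, so $P_t$ is independent of $\bR^{t-1}$.

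The quantity $\alpha R(t)+w_0\ind\{R(t)=0\}$ starts at $w_0$ and grows by $b_tR_t$ at time $t$. Hence, by \eqref{eq:wealth}, the surplus \eqref{eq:surplus} satisfies $A_0=0$ and
\begin{equation}\label{eq:step}
A_t=A_{t-1}+\phi_t-c_tR_t,\qquad\text{where } c_t=\psi_t-b_t+\ind\{t\in\cH^0\}.
\end{equation}
Let $q_t=\Pr[R_t=1\mid\bR^{t-1}]$. We have
\begin{equation}\label{eq:fair}
q_tc_t\le\phi_t.
\end{equation}
This is clear if $c_t\le0$. Otherwise, \eqref{eq:reward} gives $q_tc_t\le c_t\le\phi_t$ for a non-null $t$, and $q_tc_t\le\alpha_tc_t\le\phi_t$ for a null $t$.

We now show by induction on $t$ that $\E[A_t\,h(\bR^t)]\ge0$ for every decreasing weight $h$ on $\{0,1\}^t$. The case $t=0$ holds because $A_0=0$. For $t\ge1$, define
\[
\bar h(\br)=\E\big[h\big(\br,\ind\{P_t\le\alpha_t(\br)\}\big)\big],\qquad \br\in\{0,1\}^{t-1}.
\]
By \eqref{eq:mono}, the integrand is non-increasing in $\br$ for each value of $P_t$, so $\bar h$ is a decreasing weight. Also $\bar h(\br)\ge h(\br,1)\ge0$. Therefore, by \eqref{eq:step}, \eqref{eq:fair} and $\phi_t\ge0$,
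\[
\E\big[A_t\,h(\bR^t)\,\big|\,\bR^{t-1}=\br\big]
=A_{t-1}\bar h(\br)+\phi_t\bar h(\br)-q_tc_t\,h(\br,1)
\ \ge\ A_{t-1}\bar h(\br).
\]
Taking expectations and applying the induction hypothesis to $\bar h$ completes the step.

Finally, $A_T\le\alpha(R(T)\vee1)-V(T)$, because $w_0<\alpha$ and $W(T)\ge0$. The decreasing weight $h(\br)=1/((r_1+\dots+r_T)\vee1)$ gives
\[
0\le\E\Big[\frac{A_T}{R(T)\vee1}\Big]\le\alpha-\fdr(T).\qedhere
\]
\end{proof}

\begin{thmr}[Theorem~\ref{thm:mfdr} Restated]
If a contextual GAI rule has $\Pr[P_t\le\alpha_t\mid\bR^{t-1},\bX^t]\le\alpha_t$ for all $t\in\cH^0$, then $\sup_{T\in\mathbb{N}}\mfdr(T)\le\alpha$.
\end{thmr}

\begin{proof}
Here we do not condition on $Z$. By \eqref{eq:reward}, the wealth grows by at most $\alpha$ per test, so $W(t),\phi_t,\psi_t$ and $A_t$ are bounded for each $t$. Identity \eqref{eq:step} holds pathwise, and the proof of \eqref{eq:fair} applies to $q_t=\Pr[R_t=1\mid\bR^{t-1},\bX^t]$. Hence $\E[A_t]\ge\E[A_{t-1}]$ for all $t$, and
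\[
0\le\E[A_T]\le\alpha\,\E[R(T)\vee1]-\E[V(T)]\le\alpha(\E[R(T)]+1)-\E[V(T)].\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:indep}}\label{app:indep}

\begin{prpr}[Proposition~\ref{prp:example} Restated]
There are mutually independent p-values, a feature sequence independent of the vector of null p-values, and a monotone contextual GAI rule with $\alpha=0.1$, such that the null p-values are uniform and $\fdr(4)>0.104$.
\end{prpr}

\begin{proof}
Let $\varepsilon=10^{-4}$, $\delta=10^{-6}$ and $\cH^0=\{1,4\}$. Take $P_1,\dots,P_4$ independent and uniform on $(0,1)$, $(0,2\varepsilon)$, $(0,\varepsilon)$ and $(0,1)$, respectively. Put
\[
B=\ind\{P_2\le\varepsilon\},\qquad C=\ind\{P_1>1/2\},\qquad X_2=\ind\{B=C\},
\]
and set the other features to zero. Since $B$ is a fair coin independent of $(P_1,P_4)$, so is $X_2$. Both independence requirements therefore hold.

Use $w_0=0.099$, $\phi_t=\alpha_t$ and $\psi_t=b_t$, with the levels
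\[
\alpha_1=0.098,\qquad
\alpha_2=\delta\vee(\varepsilon X_2),\qquad
\alpha_3=\delta\vee(\varepsilon R_2),\qquad
\alpha_4=\delta\vee(0.1\,R_2R_3).
\]
Conditions \eqref{eq:reward} and \eqref{eq:mono} are immediate. The first three tests cost at most $0.0982$, which leaves at least $0.0008>\delta$. If $R_2R_3=1$, the third test earns a further $b_3=0.1$. So \eqref{eq:penalty} holds as well. We consider two disjoint events.
\begin{itemize}
\item Case 1: $P_1\le0.098$, $P_2>\delta$ and $P_3>\delta$. Here $R_1=1$ and $C=0$. If $B=1$ then $\alpha_2=\delta<P_2$, and if $B=0$ then $\alpha_2=\varepsilon<P_2$. Thus $R_2=0$, and hence $R_3=0$. Every discovery is false, so $\fdp(4)=1$.
\item Case 2: $P_1>1/2$, $P_2\le\varepsilon$ and $P_4\le0.1$. Here $X_2=1$ and $\bR^4=(0,1,1,1)$, so $\fdp(4)=1/3$.
\end{itemize}
Adding the two contributions,
\[
\fdr(4)\ge0.098\cdot0.995\cdot0.99+\frac1{40}\cdot\frac13>0.104.
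\]
To obtain an infinite stream, append independent uniform nulls with zero features, and test the one at time $t\ge5$ at level $2^{-t}\delta$. The remaining wealth covers these tests.
\end{proof}

\end{document}
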